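# Instance-Optimal Calibration to a Consensus Ranking: Sharp Lower Bounds and a Barrier That Attains Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregate-then-Calibrate (AtC) projects model scores onto a human consensus ranking. Its robustness theorem asserts that this recovers the latent consensus scores up to a logarithmic statistical term. We determine, up to universal constants and for every ground-truth vector, how accurately any calibrator can recover those scores. We show: (1) the unavoidable statistical error is an explicit one-dimensional integral, which ranges from order $\log\log n$ to order $n$ in total over $n$ items; (2) replacing the order constraint by a logarithmic barrier attains this limit, and with an exact model is within a factor 2 of the Bayes risk for every observed ranking; and (3) the barrier stays optimal when every model score carries independent noise comparable to the consensus noise. For bounded scores, isotonic projection has error at least of order $n$, while the optimum is $\log\log n$. The asserted bound is false for AtC, and no other calibrator satisfies it on all instances.

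## 1 Introduction

A review committee may trust its members' ordering of the submissions but not their numerical ratings. If it also has scores from a predictive model, it can try to put numbers back on the ordering. Xie, Li, Wang and Zhang [1] do this by isotonic projection.

Their Robustness Guarantee concerns the squared distance between the output and the latent consensus scores. The bound has three terms: one for ranking errors, one for model bias, and a statistical term $2\tau^2(\log n+O(1))/n$. Here $\tau^2$ is the variance of the consensus around the truth. We ask what the best possible bound of this form is.

Let $s$ be the ground truth, $B$ a bound on the norm of the model bias, and $\Sigma\preceq\tau^2I$ the covariance of the aggregation error. Up to universal constants, the optimal total squared error is

$$\operatorname{tr}\Sigma+\tau^2K(s/\tau)+B^2,$$

where, with $\varphi$ the standard normal density,

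$$K(s)=\int_{\mathbb R}\frac{\lambda(x)}{1+\lambda(x)}\,\frac{dx}{\sqrt{1+(\lambda'(x)/\lambda(x))^2}},\qquad \lambda(x)=\sum_{j=1}^n\varphi(x-s_j).\tag{1}$$

Projection misses this rate because it can only reduce the spread of the scores, while the consensus is more spread out than the truth. A barrier of the right weight restores the missing spread.

Our contributions are the following.

- **Lower bound.** We characterize the error of estimating a Gaussian vector from its ranks, for every mean vector. The bound applies even to a calibrator that knows $s$.
- **Matching estimator.** One convex program attains the bound on every instance. The proof rests on a dimension-free inequality between the barrier minimizer and the mean of a truncated Gaussian.
- **Separation.** On every instance of bounded range, with an exact model and exact aggregation, AtC is suboptimal by a factor of order at least $n/\log\log n$.

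## 2 Calibration Framework

### 2.1 Overview

Let $n\ge3$ and fix $s\in\mathbb R^n$. As in [1], the consensus scores and model scores are

$$\tilde s=s+\epsilon,\quad \epsilon\sim\mathcal N(0,\tau^2I),\qquad s_p=s+\nu,$$

where $\tau>0$ and the bias $\nu$ is fixed and unknown. The loss of an output $T$ is $\|T-\tilde s\|^2$, in the unnormalized Euclidean norm. The constant $C$ and those implicit in $\lesssim$ and $\asymp$ are universal.

### 2.2 Stage-1: The Observed Ranking

Aggregation produces $s^*=\tilde s+\eta$ with $\eta\sim\mathcal N(0,\Sigma)$. This is the error model used in the proofs of [1]. We take it as exact, with $\Sigma$ fixed and $\eta$ independent of $\epsilon$. The case $\Sigma=0$ is error-free aggregation.

Only the permutation $\hat\pi$ that sorts $s^*$ increasingly is passed on. A *calibrator* is any function of $(s_p,\hat\pi)$, and it may use $\tau$ and $\Sigma$. An oracle that knows $s$ has conditional and overall Bayes risks

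$$R_\pi=\operatorname{tr}\operatorname{Cov}(\tilde s\mid\hat\pi=\pi),\qquad R(s,\Sigma)=\mathbb E R_{\hat\pi}.$$

### 2.3 Stage-2: Calibration via a Logarithmic Barrier

AtC returns the projection of $s_p$ onto $\{x:x_{\hat\pi(1)}\le\dots\le x_{\hat\pi(n)}\}$. We instead put $\Gamma=\tau^2I+\Sigma$ and minimize over the interior of this cone:

$$\hat x=\arg\min_x\ \tfrac12(x-s_p)^\top\Gamma^{-1}(x-s_p)-\sum_{i=1}^{n-1}\log\big(x_{\hat\pi(i+1)}-x_{\hat\pi(i)}\big).$$

The *barrier calibrator* is

$$\hat s_{\rm bar}=s_p+\tau^2\Gamma^{-1}(\hat x-s_p).$$

When $\Sigma=0$, this is the point with barrier weight $\tau^2$ on the interior-point path of isotonic regression. AtC is the endpoint of that path, at weight zero. In this case the Hessian is tridiagonal in rank order, so a Newton step costs $O(n)$.

## 3 Main Theoretical Results

Complete proofs are in Appendices A–C.

### 3.1 Lower Bound on Every Instance

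**Theorem 1 (Oracle Risk).** *For every $s\in\mathbb R^n$ and $0\preceq\Sigma\preceq\tau^2I$,*

$$R(s,\Sigma)\asymp\operatorname{tr}\Sigma+\tau^2K(s/\tau).$$

*The order statistics of $\tilde s$ also satisfy $\sum_i\operatorname{Var}(\tilde s_{(i)})\asymp\tau^2K(s/\tau)$.*

**Proof Sketch.** Applying one increasing map to all scores leaves the ranking unchanged. We cut the graph of $\log\lambda$ into arcs of unit length and deform the line separately under each arc. A Cramér–Rao inequality turns these deformations into the lower bound. The upper bound uses a weighted transport inequality. One integration-by-parts identity shows that the two bounds match.

**Proposition 2 (Range of the Rate).** *If $V=\max_js_j-\min_js_j$, then*

$$\tfrac18\log\log n\le K(s)\le\min\{n,\ V+\log\log n+C\}.$$

*For equally spaced scores, $K(s)\asymp\min\{n,\ V+\log\log n\}$.*

### 3.2 Robustness Guarantee for the Barrier

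**Theorem 3 (Guarantee for Every Ranking).** *For all $s$, $\nu$, $\Sigma\succeq0$ and every permutation $\pi$,*

$$\mathbb E\big[\|\hat s_{\rm bar}-\tilde s\|^2\mid\hat\pi=\pi\big]\le R_\pi+\big(\|\nu\|+\sqrt{R_\pi}\big)^2.$$

*For $\nu=0$, the right side is $2R_\pi$.*

**Proof Sketch.** The posterior mean and the barrier minimizer satisfy equations of the same form. The first involves the density of each gap at zero, and the second involves the reciprocal gap. Log-concavity bounds the total discrepancy by the posterior variance.

Treating independent model noise of variance $\sigma^2$ as bias would cost $n\sigma^2$ in Theorem 3. The next result shows that the barrier averages such noise away, without knowing $\sigma$.

**Theorem 4 (Noisy Model).** *Suppose instead that $s_p=s+\nu+\zeta$, where $\zeta$ is centered Gaussian, independent of $(\epsilon,\eta)$, with covariance at most $\sigma^2I$. Then for all $s$, $\nu$, $\Sigma$ and $\pi$,*

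$$\mathbb E\big[\|\hat s_{\rm bar}-\tilde s\|^2\mid\hat\pi=\pi\big]\le2\|\nu\|^2+C(1+\sigma^2/\tau^2)^3R_\pi.$$

**Proof Sketch.** Stein's identity reduces the cost of the noise to the degrees of freedom of the barrier. We bound these by the posterior variance, using the columns of the barrier's own Jacobian as Cramér–Rao deformations.

### 3.3 Optimality Guarantee

**Theorem 5 (Minimax Risk).** *Fix $s$, $\Sigma$ and $B\ge0$.*

1. *Over the translates $s+b\mathbf 1$ and the biases $\|\nu\|\le B$, every calibrator has worst-case risk at least $R(s,\Sigma)+B^2$. The barrier has risk at most three times this.*
2. *If $\Sigma\preceq\tau^2I$, the minimax risk over all ground truths of range at most $V$ and all $\|\nu\|\le B$ is of order*

$$\operatorname{tr}\Sigma+\tau^2\min\{n,\ V/\tau+\log\log n\}+B^2.$$

*With the model noise of Theorem 4, the lower bounds are unchanged and the upper bounds hold with constants depending only on $\sigma/\tau$.*

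**Proposition 6 (Cost of Projection).** *If $s_p=s$ has range $V$, then for every $\Sigma$,*

$$\mathbb E\|\hat s_{\rm AtC}-\tilde s\|^2\ge\frac{n\tau^4}{4\tau^2+V^2}.$$

## 4 Examples

Take $\tau=1$, $\nu=0$ and $\Sigma=0$. The results above give the following total squared errors.

| Ground truth | AtC | Optimum, attained by the barrier |
|---|---|---|
| Constant | $n$ | $\asymp\log\log n$ |
| Any vector in $[0,1]^n$ | $\ge n/5$ | $\asymp\log\log n$ |
| Equally spaced in $[0,n^{1/4}]$ | $\gtrsim n^{1/2}$ | $\asymp n^{1/4}$ |
| Equally spaced in $[0,n]$ | $\gtrsim n$ | $\asymp n$ |

There are no inversions and no bias here, so the Robustness Guarantee of [1] asserts an error of $O(\log n/n)$ in every row. If its norm is read as normalized by $n$, as in [2], it asserts a total error of $O(\log n)$. AtC violates both readings in every row. In the last two rows, every calibrator does.

**Remark.** The proof in [1] bounds the statistical dimension of a tangent cone by that of the original cone. A convex cone is contained in each of its tangent cones, so that inequality runs the other way.

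## 5 Additional Related Work

**Isotonic regression with rankings.** The Isotonic Mechanism [3, 4] projects noisy scores onto a reported ranking. Xu et al. [5] give upper and lower bounds for regression with noisy rankings. Both estimate the ground truth. Our target is the random vector that generated the ranking, as in the robustness theorem of [1].

**Latent values and order statistics.** Imputing latent values from ranks is classical in rank regression [6, 7]. Hoff and Basu [8] recently studied the conditional variance of a latent Gaussian vector given ranks, using the Brascamp–Lieb bound and the exchangeable case. For constant $s$, the rate $\log\log n$ is that of the Gaussian empirical measure in quadratic Wasserstein cost. It is due to Bobkov and Ledoux [9, Corollary 6.14], with the exact constant found by Berthet and Fort [10]. We know of no earlier two-sided formula for arbitrary means, for either quantity in Theorem 1. Inequality (9) below is a one-dimensional form of the comparison in [11].

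**Barriers.** Panigrahi and Taylor [12] use barriers to approximate truncated Gaussian likelihoods, with a large-deviation justification. Barvinok and Rudelson [13] use the analytic center to estimate volumes. Lemma 7 instead compares the barrier minimizer with the mean, with constant one in every dimension. Our choice of weight is motivated by Tweedie's formula [14], which has the form of the optimality condition for the entropic proximal step of [15]. Lemma 8 adapts the standard second-moment formula for the Gaussian divergence [16] to a cone.

## 6 Conclusion

In the Gaussian model of [1], the integral (1) measures what is lost by keeping only the ranking of the consensus. A logarithmic barrier attains that limit on every instance. We assume that $\tau$ and $\Sigma$ are known, and we do not claim that the numerical constants or the power of $\sigma/\tau$ in Theorem 4 are optimal.

## Appendix A. Gaussian Vectors Conditioned on a Cone

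### A.1 Preliminaries

Let $G\in\mathbb R^{k\times n}$ have linearly independent rows $g_i$. Let $H$ have law $\mathcal N(\mu,I)$ conditioned on $\{h:Gh>0\}$. Write

$$m=\mathbb EH,\qquad W=\operatorname{Cov}H,\qquad D=GH,\qquad\bar D=Gm.$$

Let $f_i$ be the density of $D_i$ at $0+$, and put $a_i=f_i\bar D_i$.

We use two standard facts [17]: marginals of log-concave densities are log-concave, and $\mathcal N(\mu,I)$ conditioned on a convex set has covariance at most $I$.

By the first fact, $D_i$ has a nondecreasing hazard rate. Its survival function is therefore submultiplicative and at most $e^{-f_it}$. Integrating these two inequalities gives

$$\mathbb ED_i^2\le2\bar D_i^2,\qquad 0\le a_i\le1.\tag{2}$$

All vector fields below are smooth, and they and their derivatives have polynomial growth. Put $\delta(u)(h)=\langle h-\mu,u(h)\rangle-\operatorname{div}u(h)$. Inside expectations, fields are evaluated at $H$. The divergence theorem gives

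$$\mathbb E\,\delta(u)=\sum_if_i\,\mathbb E\big[\langle g_i,u\rangle\mid D_i=0\big].\tag{3}$$

Taking $u$ constant, and then $u(h)=h-m$, yields

$$m-\mu=G^\top f,\qquad\operatorname{tr}W=(n-k)+\sum_i(1-a_i).\tag{4}$$

### A.2 The Barrier Minimizer and the Mean

Let $X(y)$ minimize $\frac12\|x-y\|^2-\sum_i\log\langle g_i,x\rangle$ over the cone. The objective is strictly convex and diverges at the boundary and at infinity, so the minimizer exists and is unique. With $d=GX(y)$ and reciprocals taken coordinatewise, it satisfies

$$X(y)-y=G^\top(1/d).$$

By the implicit function theorem and the Woodbury identity, its Jacobian is

$$J(d)=I-G^\top(\Omega+A)^{-1}G,\qquad\Omega=\operatorname{diag}(d_i^2),\quad A=GG^\top.$$

This formula is smooth in $d\in\mathbb R^k$, and $0\preceq J(d)\preceq I$.

**Lemma 7.** $\|X(\mu)-m\|^2\le\operatorname{tr}W$.

*Proof.* For any $z$, put $X=X(\mu+z)$, $d=GX$ and $t_i=d_i/\bar D_i$. By (4), $X-m=z+G^\top(1/d-f)$. Taking the inner product with $X-m$ gives

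$$\|X-m\|^2=\langle z,X-m\rangle+\sum_i\Big(1+a_i-\frac1{t_i}-a_it_i\Big).\tag{5}$$

By the arithmetic–geometric mean inequality and (2), the $i$th summand is at most $(1-\sqrt{a_i})^2\le1-a_i$. Set $z=0$ and apply (4). ∎

### A.3 A Cramér–Rao Inequality

Call a field $u$ *tangent* if $\langle g_i,u\rangle=0$ on the $i$th facet, for every $i$.

**Lemma 8.** *For tangent fields $u^1,\dots,u^n$,*

$$\Big(\mathbb E\sum_ju^j_j\Big)^2\le\operatorname{tr}W\cdot\sum_j\mathbb E\Big[\|u^j\|^2+\operatorname{tr}\big((\nabla u^j)^2\big)\Big].$$

*Proof.* For tangent $u$ and scalar $F$, applying (3) to $Fu$ gives $\mathbb E[F\delta(u)]=\mathbb E\langle\nabla F,u\rangle$. In particular,

$$\mathbb Eu^j_j=\mathbb E[(H_j-m_j)\delta(u^j)].$$

Next take $F=\delta(u)$. Direct differentiation shows

$$\langle\nabla\delta(u),u\rangle=\|u\|^2+\operatorname{tr}((\nabla u)^2)+\delta((\nabla u)u).$$

The field $(\nabla u)u$ is tangent, because $\langle g_i,u\rangle$ vanishes on the $i$th facet and $u$ points along that facet. The last term therefore has mean zero, and $\mathbb E\delta(u)^2=\mathbb E[\|u\|^2+\operatorname{tr}((\nabla u)^2)]$. Sum the first display over $j$ and apply Cauchy–Schwarz. ∎

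### A.4 Stability under Noise

**Lemma 9.** *If $z$ is centered Gaussian with covariance at most $\kappa I$, then*

$$\mathbb E\|X(\mu+z)-m\|^2\le C(1+\kappa)^3\operatorname{tr}W.$$

*Proof.* **Step 1: $\mathbb E\operatorname{tr}J(D)\le4\operatorname{tr}W$.** Take $u^j(h)=J(Gh)e_j$, and put $q^j=(\Omega+A)^{-1}Ge_j$ with $d=Gh$. Then $Gu^j=\Omega q^j$, so $u^j$ is tangent. Its derivative is

$$\nabla u^j=2G^\top(\Omega+A)^{-1}Q_jG,\qquad Q_j=\operatorname{diag}(d_iq^j_i).$$

For $d>0$ we have $A(\Omega+A)^{-1}=\Omega^{1/2}Y\Omega^{-1/2}$, where $Y=I-\Omega^{1/2}(\Omega+A)^{-1}\Omega^{1/2}$ satisfies $0\preceq Y\preceq I$. Diagonal matrices commute, so

$$\operatorname{tr}((\nabla u^j)^2)=4\operatorname{tr}((YQ_j)^2)\le4\|Q_j\|_F^2=4(q^j)^\top\Omega q^j.$$

Multiplying out shows $J-J^2=G^\top(\Omega+A)^{-1}\Omega(\Omega+A)^{-1}G$. Hence

$$\sum_j\Big[\|u^j\|^2+\operatorname{tr}((\nabla u^j)^2)\Big]\le\operatorname{tr}J^2+4\operatorname{tr}(J-J^2)\le4\operatorname{tr}J.$$

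Since $\sum_ju^j_j=\operatorname{tr}J$, Lemma 8 proves the claim.

**Step 2: comparison with the mean gaps.** Put $\bar\Omega=\operatorname{diag}(\bar D_i^2)$ and $\beta_i=\bar D_i^2[(\bar\Omega+A)^{-1}]_{ii}$. The quantity

$$\operatorname{tr}J(d)-(n-k)=\sum_i\Omega_{ii}[(\Omega+A)^{-1}]_{ii}$$

is nondecreasing in $\Omega$ by the definition of $J$, and each summand is at most 1. Replace $\Omega$ by its entrywise minimum or maximum with $\bar\Omega$, and use that matrix inversion reverses order. With $t_i=d_i/\bar D_i$, this gives

$$\sum_i\beta_i\min(1,t_i^2)\le\operatorname{tr}J(d)-(n-k)\le\sum_i\min\{1,\ \beta_i\max(1,t_i^2)\}.\tag{6}$$

By (2) and the Paley–Zygmund inequality, $\mathbb P(D_i\ge\bar D_i/2)\ge1/8$. The left inequality at $d=D$, together with Step 1, gives $\sum_i\beta_i\le128\operatorname{tr}W$.

**Step 3: the risk.** Now let $d=GX(\mu+z)$. Gaussian integration by parts gives $\mathbb E\langle z,X-m\rangle\le\kappa\,\mathbb E\operatorname{tr}J(d)$. By (5) and (6),

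$$\mathbb E\|X-m\|^2\le\kappa(n-k)+\mathbb E\sum_i\Big[1+a_i-\frac1{t_i}-a_it_i+\kappa\min\{1,\beta_i\max(1,t_i^2)\}\Big].$$

Put $M=2\kappa+4$. There are three cases for the $i$th bracket.

- If $a_i<1/2$, it is at most $1-a_i+\kappa\le(1+2\kappa)(1-a_i)$.
- If $a_i\ge1/2$ and $t_i>M$, it is at most $2-M/2+\kappa=0$.
- Otherwise, it is at most $1-a_i+\kappa M^2\beta_i$.

By (4), the total is at most $(1+2\kappa+128\kappa M^2)\operatorname{tr}W$. ∎

### A.5 Proofs of Theorems 3 and 4

Condition on $\hat\pi=\pi$. Put $H=\Gamma^{-1/2}s^*$, $\mu=\Gamma^{-1/2}s$ and $g_i=\Gamma^{1/2}(e_{\pi(i+1)}-e_{\pi(i)})$. This is the setting of A.1 with $k=n-1$.

Let $P=\tau^2\Gamma^{-1}$, so $0\prec P\preceq I$. Given $s^*$, the consensus has law $\mathcal N(s+P(s^*-s),\ \tau^2(I-P))$. Its mean given the ranking is therefore $\bar m=s+\tau P^{1/2}(m-\mu)$. Since $W\preceq I$,

$$R_\pi=\tau^2\operatorname{tr}(I-P)+\tau^2\operatorname{tr}(PW)\ge\tau^2\operatorname{tr}W.\tag{7}$$

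As a function of the model scores $y$, the calibrator is

$$T(y)=y+\tau P^{1/2}\big(X(\Gamma^{-1/2}y)-\Gamma^{-1/2}y\big).$$

Its Jacobian $I-P^{1/2}(I-J)P^{1/2}$ lies between $0$ and $I$, so $T$ is 1-Lipschitz. With $z=\Gamma^{-1/2}\zeta$,

$$T(s+\zeta)-\bar m=(I-P)\zeta+\tau P^{1/2}(X(\mu+z)-m).$$

Given the ranking, $s_p$ is independent of $\tilde s$. The conditional risk is thus $R_\pi+\mathbb E\|T(s_p)-\bar m\|^2$.

For $\zeta=0$, Lemma 7 and (7) give $\|T(s+\nu)-\bar m\|\le\|\nu\|+\sqrt{R_\pi}$. This proves Theorem 3.

In general, put $\kappa=\sigma^2/\tau^2$. Then $\operatorname{Cov}z\preceq\kappa I$ and $\mathbb E\|(I-P)\zeta\|^2\le\sigma^2\operatorname{tr}(I-P)\le\kappa R_\pi$. Lemma 9 and (7) give $\mathbb E\|T(s+\zeta)-\bar m\|^2\lesssim(1+\kappa)^3R_\pi$. The Lipschitz property accounts for $\nu$ and proves Theorem 4. ∎

## Appendix B. Proof of Theorem 1

### B.1 Preliminaries

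Rescale so that $\tau=1$. Write $h=\tilde s$, $K=K(s)$ and $S(s)=\sum_i\operatorname{Var}(h_{(i)})$. Define

$$p=-\lambda'/\lambda,\qquad r=\sqrt{1+p^2},\qquad\chi=\lambda/(1+\lambda),$$

so that $K=\int\chi/r$.

For fixed $x$, let $U_x$ equal $x-s_j$ with probability $\varphi(x-s_j)/\lambda(x)$. Differentiation shows that $U_x$ has mean $p(x)$ and variance $v(x)=1-p'(x)$. Also $\chi'=-p\chi(1-\chi)$.

Integrate $\chi p'/r=\chi\,(\operatorname{arsinh}p)'$ by parts. The boundary terms vanish because $\chi$ has Gaussian tails and $p$ grows at most linearly. We obtain

$$K=\int\frac{\chi v}{r}+\int\chi(1-\chi)\,p\operatorname{arsinh}p.\tag{8}$$

Both integrands are nonnegative, so each integral is at most $K$.

Assigning $\mathbb Eh_{(i)}$ to the item of rank $i$ shows that $R(s,0)\le S(s)$. We prove $S(s)\lesssim K$ and $K\lesssim R(s,0)$, and then treat $\Sigma\neq0$. We repeatedly use that sorting is 1-Lipschitz in the Euclidean norm.

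### B.2 Upper Bound

Put $\psi(x)=\int_{-\infty}^x\chi$ and $\bar\psi(x)=x-\psi(x)$. Both are increasing, and $\psi$ is bounded. We have

$$S(s)\le2\sum_i\operatorname{Var}\psi(h_{(i)})+2\sum_i\operatorname{Var}\bar\psi(h_{(i)}).$$

**The second sum.** A 1-Lipschitz map cannot increase total variance. Applying this to sorting, and then using the Gaussian Poincaré inequality,

$$\sum_i\operatorname{Var}\bar\psi(h_{(i)})\le\sum_j\operatorname{Var}\bar\psi(h_j)\le\int(1-\chi)^2\lambda=\int\chi(1-\chi).$$

The set $\{r\le2\}$ contributes at most $2K$. On its complement $p\operatorname{arsinh}p\ge1$, so by (8) the complement contributes at most $K$.

**The first sum.** Let $N(x)=\#\{j:h_j\le x\}$ and $F=\mathbb EN$, so $F'=\lambda$. For $0<t<n$ put

$$e(t)=|\psi(h_{(\lceil t\rceil)})-\psi(F^{-1}(t))|,\qquad Z=\int_0^ne(t)^2\,dt<\infty.$$

The first sum is at most $\mathbb EZ$. Moreover, $e(t)^2$ is the integral of $2\chi(x)|\psi(h_{(\lceil t\rceil)})-\psi(x)|$ over $x$ between $F^{-1}(t)$ and $h_{(\lceil t\rceil)}$.

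For such $x$, the number $t$ lies between $N(x)$ and $F(x)$. By monotonicity, $|\psi(h_{(\lceil t\rceil)})-\psi(x)|\le e(F(x))$. Fubini and Cauchy–Schwarz give

$$Z\le2\int\chi\,|N-F|\,e(F)\le2\Big(\int\frac{\chi^2(N-F)^2}{\lambda}\Big)^{1/2}Z^{1/2}.$$

Therefore

$$\mathbb EZ\le4\int\frac{\chi^2\operatorname{Var}N}{\lambda}.\tag{9}$$

The normal tail satisfies $\Phi(-t)\le3\varphi(t)/(1+t)$ for $t\ge0$. Also $r\le1+|p|\le(1+|U_x|)(1+|U_x-p|)$. Since $\operatorname{Var}N(x)\le\sum_j\Phi(-|x-s_j|)$, we get

$$\frac{\operatorname{Var}N}{\lambda}\le3\,\mathbb E\frac1{1+|U_x|}\le\frac{3(1+\sqrt v)}r\le\frac{3(3+v)}{2r}.$$

By (8) and (9), $\mathbb EZ\le24K$. Altogether, $S(s)\le54K$.

### B.3 Lower Bound

Partition $\mathbb R$ into intervals $I_l$ with $\int_{I_l}r=1$. Put $w_l=|I_l|\le1$ and $\Lambda_l=\int_{I_l}\lambda$. On each interval, $\log\lambda$ and $\log\chi$ vary by at most 1. In particular, $\lambda\asymp\Lambda_l/w_l$ there.

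**Step 1: discretizing $K$.** We claim that

$$K\lesssim\sum_l\frac{w_l^2\Lambda_l}{1+\Lambda_l}.\tag{10}$$

Since $|(\log r)'|\le(1+v)/r$, identity (8) gives $\int\chi|(\log r)'|\le2K$. Call $I_l$ *rough* if $\int_{I_l}|(\log r)'|>24$. On a rough interval,

$$\int_{I_l}\frac\chi r\le3\min_{I_l}\chi\le\frac18\int_{I_l}\chi|(\log r)'|.$$

So rough intervals contribute at most $K/4$ to $K$.

On $\mathcal E=\{r>8,\ \lambda<r\}$ we have

$$(1-\chi)\,p\operatorname{arsinh}p\ge\frac{p\operatorname{arsinh}p}{1+r}\ge1.$$

By (8), $\int_{\mathcal E}\chi/r\le K/8$.

Outside $\mathcal E$ we have $\chi\le8\min(1,\lambda/r)$. On an interval that is not rough, $r\asymp1/w_l$. The part of such an interval outside $\mathcal E$ therefore contributes at most $Cw_l^2\min(1,\Lambda_l)$. These parts carry at least half of $K$, which proves (10).

**Step 2: order-preserving deformations.** Fix a nonzero smooth function $b:\mathbb R\to[0,1]$ supported in $(0,1)$, and let $b_l$ be its affine reparametrization to $I_l$. Summing over any finite set of intervals, define

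$$u^j_i(h)=\sum_lc_l\,b_l(h_j)\,b_l(h_i),\qquad c_l=\frac{w_l^2}{1+\Lambda_l},\qquad L=\sum_lc_l\Lambda_l.$$

If $h_i=h_{i'}$, then $u^j_i=u^j_{i'}$. Each $u^j$ is thus tangent for every ranking cone. Apply Lemma 8 in each cone and average over rankings by Cauchy–Schwarz:

$$\Big(\mathbb E\sum_ju^j_j\Big)^2\le R(s,0)\sum_j\mathbb E\Big[\|u^j\|^2+\operatorname{tr}((\nabla u^j)^2)\Big].\tag{11}$$

On the left, $\mathbb E\sum_ju^j_j=\sum_lc_l\int b_l^2\lambda\gtrsim L$.

On the right, $u^j_i$ depends only on $h_i$ and $h_j$. Hence $\partial_{i'}u^j_i\cdot\partial_iu^j_{i'}=0$ whenever $i\ne i'$, and the trace equals $\sum_i(\partial_iu^j_i)^2$. For all $i$ and $j$, including $i=j$,

$$(u^j_i)^2+(\partial_iu^j_i)^2\lesssim\sum_l\frac{c_l^2}{w_l^2}\,\mathbf 1\{h_i,h_j\in I_l\}.$$

By independence, $\sum_{i,j}\mathbb P(h_i,h_j\in I_l)\le\Lambda_l(1+\Lambda_l)$. The sum on the right of (11) is therefore at most $CL$, and $R(s,0)\gtrsim L$.

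Exhausting the intervals and applying (10) gives $R(s,0)\gtrsim K$. Together with B.1 and B.2,

$$R(s,0)\asymp S(s)\asymp K(s).$$

### B.4 Adding Stage-1 Error

Let $0\preceq\Sigma\preceq I$. The oracle estimate $T_{\hat\pi(i)}=\mathbb Eh_{(i)}$ satisfies

$$\|T-h\|\le\|\mathbb E\operatorname{sort}h-\operatorname{sort}s^*\|+\|\eta\|\le\|\mathbb E\operatorname{sort}h-\operatorname{sort}h\|+2\|\eta\|.$$

So $R(s,\Sigma)\le2S(s)+8\operatorname{tr}\Sigma$.

Conversely, (7) gives $R(s,\Sigma)\ge\operatorname{tr}(I-P)\ge\frac12\operatorname{tr}\Sigma$. Revealing $\eta$ can only reduce the Bayes risk, so

$$R(s,\Sigma)\ge\mathbb E_\eta R(s+\eta,0)\gtrsim\mathbb E_\eta S(s+\eta).$$

The function $\sqrt S$ is 1-Lipschitz, because sorting and centering are contractions in $L^2$. Hence

$$S(s)\le2\,\mathbb E_\eta S(s+\eta)+2\operatorname{tr}\Sigma\lesssim R(s,\Sigma).$$

This proves Theorem 1. ∎

## Appendix C. Explicit Rates and the Comparison with AtC

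### C.1 Proof of Proposition 2

**Upper bound.** Clearly $K\le\int\lambda=n$. The interval $[\min s,\max s]$ contributes at most $V$. At distance $t$ outside it, $\lambda\le n\varphi(t)$ and $|p|\ge t$. Splitting at $t=\sqrt{2\log n}$ gives

$$K\le V+2\operatorname{arsinh}\sqrt{2\log n}+1\le V+\log\log n+C.$$

**Lower bound.** Let $\lambda_0=\lambda(x_0)$ be the maximum of $\lambda$. Jensen's inequality gives $\int\lambda p^2\le\int\lambda\,\mathbb EU_x^2=n$, so $\int\lambda r\le\sqrt2\,n$. Since $n^2\le(\int\lambda/r)(\int\lambda r)$,

$$K\ge\frac{n}{\sqrt2\,(1+\lambda_0)}\ge\frac12.\tag{12}$$

If $\lambda_0\le\sqrt n$, this already gives $K\ge\frac18\log\log n$.

Otherwise, let $x_1>x_0$ be the first point where $\lambda=1$. Put $z=\int_{x_0}^{x_1}1/r$ and $\rho=\max_{[x_0,x_1]}p$. Since $\chi\ge1/2$ on this interval, $z\le2K$. Since $p(x_0)=0$ and $p'\le1$, we have $\operatorname{arsinh}\rho\le z$. Therefore

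$$\tfrac12\log n\le\log\lambda_0=\int_{x_0}^{x_1}p\le(1+\rho^2)\,z\le z\cosh^2z\le\exp(6K).$$

Combined with $K\ge1/2$, this gives $\log\log n\le8K$.

**Equally spaced scores.** For $V>0$, comparing the sum with an integral gives $\lambda_0\le1+n/V$. Then (12) yields $K\gtrsim\min(n,V)$. Together with the general bounds, this proves the last claim. ∎

### C.2 Proof of Theorem 5

Put $b=B/\sqrt n$. Consider the truths $s\pm b\mathbf 1$ with biases $\mp b\mathbf 1$, driven by the same noise variables. They produce the same model scores and the same ranking, while their targets are $\tilde s\pm b\mathbf 1$.

The average of the two risks of a calibrator $T$ is

$$\mathbb E\|T-\tilde s\|^2+B^2\ge R(s,\Sigma)+B^2.$$

This remains true with model noise, because $\zeta$ is independent of $(\tilde s,\hat\pi)$.

The risk $R$ is invariant under translation by multiples of $\mathbf 1$, and Theorem 3 bounds the barrier's risk by $3R+2B^2$. This proves part 1. Part 2 follows by maximizing over $s$, using Theorem 1 and Proposition 2. With model noise, use Theorem 4 in place of Theorem 3. ∎

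### C.3 Proof of Proposition 6

Let $c$ be the constant vector at the midpoint of the range of $s$. Put $a=\|s-c\|$, so $a^2\le nV^2/4$. Every ranking cone contains $c$ and projection is 1-Lipschitz, so $\|\hat s_{\rm AtC}-c\|\le a$. On the other hand, $\mathbb E\|\tilde s-c\|^2=a^2+n\tau^2$. The triangle inequality in $L^2$ gives

$$\mathbb E\|\hat s_{\rm AtC}-\tilde s\|^2\ge\Big(\sqrt{a^2+n\tau^2}-a\Big)^2\ge\frac{n^2\tau^4}{4(a^2+n\tau^2)}\ge\frac{n\tau^4}{V^2+4\tau^2}.\qquad∎$$
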